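\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\Var}{{\rm Var}}
\renewcommand{\Re}{{\rm Re}\,}
\allowdisplaybreaks

\title{How much discrimination does fair instrumental regression remove?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A natural way to make an instrumental regression fair is to solve the structural equation among the scores that ignore the sensitive attribute. When the attribute is exogenous, this turns it into an instrument, and the estimator may rebuild its effect from the other regressors. We determine how much of the gap between two groups is actually removed when the first stage is Gaussian. There is a sharp threshold. Nothing is removed in the limit if and only if the first-stage error variances differ by at least twice the variance that the instrument explains in the less noisy group. The regressor need not be correlated with the attribute. Below the threshold, for equal group means, we compute the removed share exactly. Above it, the share vanishes like a power of the regularization parameter, and the exponent is the saddle value of a harmonic measure. The same threshold governs the estimation of the coefficient of the attribute in the partially linear instrumental model. Above it this coefficient cannot be estimated at the parametric rate, and we find its exact minimax exponent, which does not depend on the smoothness of the nonparametric part.
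\end{abstract}

\section{Introduction}

The simplest requirement that a regulator can place on a score is that it should not use a sensitive attribute, such as gender or ethnic origin. Its weakness is well known: once the attribute is dropped, other characteristics serve as proxies for it \cite{pope}. In a regression model this effect is easy to quantify. The fraction of a constant direct effect that comes back through the proxies is the $R^2$ of the attribute on the other characteristics. If these carry little information on the attribute, almost all of its direct effect disappears. We ask whether this remains true when the score is learned with instrumental variables. \vskip .1in

Consider a university that scores its applicants using an endogenous characteristic $Z\in\IR$ and a binary exogenous attribute $S$. Given an instrument $W$, past outcomes follow the model
\begin{equation}\label{eq:model}
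Y=\varphi_\dagger(Z,S)+U,\qquad \varphi_\dagger(Z,S)=\varphi_0(Z)+\varphi_1(Z)S,\qquad E[U\vert W,S]=0 .
\end{equation}
Thus $K\varphi_\dagger=r$, where $K\varphi=E[\varphi(Z,S)\vert W,S]$ and $r=E[Y\vert W,S]$. Centorrino, Florens and Loubes \cite{cfl} introduced fairness in such problems as a linear restriction $F\varphi=0$. For their notion of \textit{irrelevance in prediction}, $F$ is a bounded operator on $L^2(Z,S)$ with kernel $L^2(Z)$. They propose either to project $\varphi_\dagger$ onto this kernel, or to compute, from an estimate $\hat r$ of $r$,
\begin{equation}\label{eq:est}
\hat\varphi_{\alpha,\rho}={\rm arg}\min_{\varphi\in L^2(Z,S)}\ \|\hat r-K\varphi\|^2+\alpha\|\varphi\|^2+\rho\|F\varphi\|^2 .
\end{equation}
A finite $\rho$ gives \textit{approximate fairness}. The value $\rho=\infty$, which stands for the constraint $F\varphi=0$, gives \textit{full fairness}. We evaluate these scores by the other criterion of \cite{cfl}, statistical parity.

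\begin{definition}[Disparity]
The disparity of a score $\varphi$ is $d(\varphi)=E[\varphi\vert S=1]-E[\varphi\vert S=0]$.
\end{definition}

\begin{definition}[Removed share]
When the direct effect $\varphi_1$ is a constant $\gamma\ne0$, the share of it removed by a score $\varphi$ is $(d(\varphi_\dagger)-d(\varphi))/\gamma$.
\end{definition}

It is noted in \cite{cfl} that their constraints can be ineffective when $Z$ is strongly correlated with $S$. We show that the estimator \eqref{eq:est} can be entirely ineffective when $Z$ is uncorrelated with $S$, and even when it is nearly independent of $S$. Suppose that $Z=\mu_s+\tau_sW+\sigma_sV$ in group $s$, with $W$ and $V$ standard normal and $\sigma_0\le\sigma_1$. Our results are the following.
\begin{enumerate}
\item[1)] The share removed by the fully fair estimator tends to zero with $\alpha$ if and only if
\begin{equation}\label{eq:threshold}
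\sigma_1^2-\sigma_0^2\ \ge\ 2\tau_0^2 .
\end{equation}
In that case the whole disparity is reproduced, for every $\varphi_\dagger$ and every $\rho$ (Theorem~\ref{thm:threshold}). With a first-stage $R^2$ of one percent, a difference of about two percent in the error variances is enough.
\item[2)] When $\mu_0=\mu_1$, the limiting share equals that of an ordinary regression on an explicit fictitious proxy. It vanishes at the threshold with critical exponent $1/4$ (Theorem~\ref{thm:proxy} and Corollary~\ref{cor:critical}).
\item[3)] Above the threshold the share is $\alpha^{\lambda+o(1)}$, where $\lambda$ is the saddle value of a harmonic measure in a disc with two circular holes (Theorem~\ref{thm:rate}).
\item[4)] Below the threshold $\gamma$ can be estimated at the rate $n^{-1/2}$. Above it, the minimax rate is $n^{-(1-\lambda_+)/2+o(1)}$, where $\lambda_+$ is the corresponding saddle value in a half-plane (Theorem~\ref{thm:minimax}). With a bounded instrument, any difference in the error variances excludes all polynomial rates (Corollary~\ref{cor:bounded}).
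\end{enumerate}

The convergence theorems of \cite{cfl} for \eqref{eq:est} are stated in terms of a fair least-squares solution of the structural equation. The recent theory of inference without structural equations \cite{shen} also assumes that a least-squares solution exists. Under \eqref{eq:threshold} there is no such solution unless $\varphi_\dagger$ is already fair.

For the partially linear instrumental model, root-$n$ estimation is established in \cite{aichen,fjv,qchen,bennett} under rank, range or source conditions on the operator, and \cite{severini} shows that a range condition is necessary for linear functionals. The link between a dense range and the absence of overidentifying restrictions is due to \cite{chensantos}. Minimax rates for linear functionals are given in \cite{breunig} in terms of postulated decay rates of the operator and of the representer. These works take the relevant spectral information as an assumption, and we derive it from the first stage. To our knowledge the threshold, the exact share and the two exponents are new. The general idea that heteroskedasticity creates instruments is classical \cite{rigobon,lewbel}. \vskip .1in

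Our method is to treat the variance of $Z$ as a complex variable. Each group then reveals a holomorphic function on a disc, and \eqref{eq:threshold} says that the two discs are disjoint. The tools that we apply after this reduction are classical: heat polynomials \cite{rw}, an uncertainty principle \cite{cp}, exponential families with quadratic variance \cite{morris}, and Walsh's approximation by bounded analytic functions \cite{walsh}. We refer to \cite{trefethen} for the role of harmonic measure in analytic continuation, and to \cite{pw} for earlier uses of complex analysis to compute minimax exponents of functionals.

\section{Examples in Econometrics}

We write $p_s=\mathbb P(S=s)$ and $\bar S=S-p_1$, so that $\|\bar S\|^2=p_0p_1$ and $p_0p_1\,d(\varphi)=E[\varphi\bar S]$. Throughout the paper we assume
\begin{itemize}
\item{\bf [A1]} Model \eqref{eq:model} holds with $0<p_1<1$ and $\varphi_0,\varphi_1\in L^2(Z)$.
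\end{itemize}

\subsection{Projection and linear IV}
Let $\varphi_1\equiv\gamma$. The projection of $\varphi_\dagger$ onto $L^2(Z)$ is $P\varphi_\dagger=\varphi_0+\gamma E[S\vert Z]$. It removes the share
\begin{equation}\label{eq:kP}
\kappa_P=\frac{E[\Var(S\vert Z)]}{p_0p_1},
\end{equation}
which is close to one when $Z$ is a poor predictor of $S$. This is our benchmark.

Next let $Y=\beta Z+\gamma S+U$ and $Z=\mu S+\tau W+\sigma V$, where $S,W,V$ are independent and $W,V$ have unit variance. Two-stage least squares of $Y$ on $(1,Z)$ with instruments $(1,W,S)$ has slope $\beta+\gamma p_0p_1\mu/(\tau^2+p_0p_1\mu^2)$. It removes the share $\tau^2/(\tau^2+p_0p_1\mu^2)$. The noise $\sigma V$ no longer hides the attribute. Still, the share is always positive, and it equals one when $Z$ and $S$ are uncorrelated. Both properties fail in the nonparametric model.

\subsection{A nonparametric IV model with a Gaussian first stage}
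Our main example is the following.
\begin{itemize}
\item{\bf [A2]} $Z=\mu_S+\tau_SW+\sigma_SV$, where $S,W,V$ are independent, $W$ and $V$ are standard normal, $\tau_0,\tau_1>0$ and $0<\sigma_0\le\sigma_1$.
\end{itemize}
The dependence between $U$ and $V$ is unrestricted. Within each group, $K$ maps the Hermite polynomials of the standardized $Z$ to nonzero multiples of those of $W$. Hence $K$ is one to one and $\varphi_\dagger$ is identified.

Let $v_s=\sigma_s^2+\tau_s^2$ and $v=\max(v_0,v_1)$. For $b>0$ put
\[
D(b)=\{t\in\IC:|t-b|<b\}=\{t\neq0:\Re(1/t)>1/(2b)\},
\]
and define the three discs
\[
D_s=\sigma_s^2+D(\tau_s^2)=\{|t-v_s|<\tau_s^2\}\quad(s=0,1),\qquad \Omega=D(v).
\]
The closures of $D_0$ and $D_1$ lie in $\Omega$. Condition \eqref{eq:threshold} holds if and only if $D_0\cap D_1=\emptyset$.

\section{Disparity for Inverse Problems}

This section does not use [A2]. As in the asymptotic theory of \cite{cfl}, we take $K$ as known and let $\hat r=r+U_n$ with $U_n\in L^2(W,S)$. The first stage will be estimated in Section~\ref{sec:estimation}. Let $K_F$ be the restriction of $K$ to $L^2(Z)$. For $\alpha\ge0$ and $\psi\in L^2(W,S)$ set
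\[
J_\alpha(\psi)=\inf_{h\in L^2(Z)}\|\psi-K_Fh\|^2+\alpha\|h\|^2,\qquad \kappa(\alpha)=\frac{J_\alpha(\bar S)}{p_0p_1}.
\]
As $\alpha\downarrow0$, $\kappa(\alpha)$ decreases to $\kappa(0)$. The next proposition identifies $\kappa(\alpha)$ with the removed share.

\begin{proposition}\label{prop:share}
Let $\alpha>0$. For every $\rho\in[0,\infty]$,
\begin{equation}\label{eq:gen}
|d(\varphi_\dagger)-d(\hat\varphi_{\alpha,\rho})|\le\frac{\sqrt{\kappa(\alpha)J_\alpha(r)}+\|U_n\|}{\sqrt{p_0p_1}} .
\end{equation}
If $\varphi_1\equiv\gamma$, then
\begin{equation}\label{eq:const}
|d(\varphi_\dagger)-d(\hat\varphi_{\alpha,\infty})-\gamma\kappa(\alpha)|\le\frac{\|\varphi_0+\gamma p_1\|\sqrt{\alpha\kappa(\alpha)}+\|U_n\|}{\sqrt{p_0p_1}} .
\end{equation}
Moreover $\kappa(\alpha)\ge\alpha/(1+\alpha)$ and $\kappa(0)\le\kappa_P$.
\end{proposition}

\begin{proof}
The first order condition gives $\hat r-K\hat\varphi_{\alpha,\rho}=R\hat r$, where
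\[
R=\big(\Id+K(\alpha\Id+\rho F^*F)^{-1}K^*\big)^{-1}\ \text{ if }\rho<\infty,\qquad R=(\Id+\alpha^{-1}K_FK_F^*)^{-1}\ \text{ if }\rho=\infty .
\]
We have $0\le R\le\Id$, and $\langle\psi,R\psi\rangle$ is the minimal value in \eqref{eq:est} when $\hat r=\psi$. Functions of $Z$ pay no fairness penalty, so $\langle\psi,R\psi\rangle\le J_\alpha(\psi)$, with equality if $\rho=\infty$. Since $S$ is among the conditioning variables, $p_0p_1d(\varphi)=\langle K\varphi,\bar S\rangle$. Hence
\[
p_0p_1\big(d(\varphi_\dagger)-d(\hat\varphi_{\alpha,\rho})\big)=\langle Rr,\bar S\rangle-\langle(\Id-R)U_n,\bar S\rangle .
\]
The Cauchy--Schwarz inequality for the form $\langle R\cdot,\cdot\rangle$ gives \eqref{eq:gen}. For \eqref{eq:const}, write $r=\gamma\bar S+K_F(\varphi_0+\gamma p_1)$ and use $J_\alpha(K_Fh)\le\alpha\|h\|^2$. The last two claims follow from $\|K\|\le1$ and $K\bar S=\bar S$.
\end{proof}

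In the limit, the fair solution therefore never removes more than the projection does.

\section{Full and approximate fairness with a Gaussian first stage}

We now assume [A2]. Constants denoted by $C$ may depend on the first stage and on the sets and exponents that have been fixed. They never depend on $\alpha$, $n$, $N$ or the functions considered.

\subsection{The variance as a complex variable}
For $\Re t>0$ let $g_t(x)=(2\pi t)^{-1/2}e^{-x^2/(2t)}$. For a real function $u$ define $\cH u=(\cH_0u,\cH_1u)$ by
\[
\cH_0u(t)=\int u(x)g_t(x)\,dx,\qquad \cH_1u(t)=\int u(x)\frac xt\,g_t(x)\,dx .
\]
For $t>0$ these are the value and the derivative of $u*g_t$ at the origin. We call a holomorphic function \textit{real} if it is real on the real axis.

\begin{lemma}\label{lem:heat}
Let $b>0$.
\begin{enumerate}
\item[(i)] If $u\in L^2(g_b)$, then $\cH u$ is holomorphic in $D(b)$ and bounded by $C\|u\|_{L^2(g_b)}$ on each compact subset. Moreover
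\begin{equation}\label{eq:parseval}
\int u^2g_b=\sum_{j\ge0}\frac{(2b^2)^j}{j!}\left(\frac{(\cH_0u)^{(j)}(b)^2}{(2j-1)!!}+b\,\frac{(\cH_1u)^{(j)}(b)^2}{(2j+1)!!}\right).
\end{equation}
\item[(ii)] Let $f$ be a pair of real holomorphic functions, bounded by $M$ on a fixed neighbourhood of $\overline{D(b)}$. There is $u\in L^2(g_b)$ with $\cH u=f$ and $\|u\|_{L^2(g_b)}\le CM$. It is the only element of $\bigcup_{c>0}L^2(g_c)$ whose transform agrees with $f$ for small $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|g_t(x)|^2=(2\pi|t|)^{-1}e^{-x^2\Re(1/t)}$. So $(1+|x|)|g_t|/g_b$ is dominated by an element of $L^2(g_b)$, locally uniformly in $t\in D(b)$. This gives holomorphy and the bound.

Define the Hermite polynomials by $\sum_kH_k(x)y^k/k!=e^{xy-by^2/2}$. They form an orthogonal basis of $L^2(g_b)$ with squared norms $k!\,b^k$. The transform of the generating function is $(1,y)e^{(t-b)y^2/2}$, so that
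\begin{equation}\label{eq:hermite}
\cH H_{2j}=\big((2j-1)!!\,(t-b)^j,\ 0\big),\qquad \cH H_{2j+1}=\big(0,\ (2j+1)!!\,(t-b)^j\big).
\end{equation}
The Hermite expansion of $u$ thus gives the Taylor expansion of $\cH u$ at $b$, and \eqref{eq:parseval} is Parseval's identity.

In (ii), Cauchy's estimates give $|f^{(j)}(b)|\le Mj!/b_1^{\,j}$ for some $b_1>b$. Since $2^jj!/(2j-1)!!\le2j+1$, the series \eqref{eq:parseval} formed with $f$ is at most $CM^2$. The corresponding Hermite series defines $u$. Uniqueness follows from \eqref{eq:parseval} applied to a difference, with a small value of $b$.
\end{proof}

For $t\in D_s$ we introduce the complex weight
\[
L_{s,t}=\frac{{\bf 1}\{S=s\}}{p_s}\ \frac{\tau_s\,g_{t-\sigma_s^2}(\mu_s+\tau_sW)}{g_1(W)} .
\]
It reweights the instrument in group $s$ so that $Z$ has density $g_t$.

\begin{lemma}\label{lem:discs}
Let $h\in L^2(Z)$ and $s\in\{0,1\}$.
\begin{enumerate}
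\item[(i)] $\cH h$ is holomorphic in $\Omega$ and bounded by $C\|h\|$ on each compact subset.
\item[(ii)] For $t$ in a compact subset of $D_s$ we have $|L_{s,t}|\le Ce^{cW^2}$ with $c<1/4$. In particular $\|L_{s,t}\|\le C$. Moreover
\[
E[L_{s,t}]=1,\qquad E[L_{s,t}K_Fh]=\cH_0h(t).
\]
\item[(iii)] If $|\cH h|\le\varepsilon$ on a fixed neighbourhood of $\overline{D_s}$, then $E[(K_Fh)^2\vert S=s]\le C\varepsilon^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
A normal density with arbitrary mean is bounded above by a multiple of $g_b$ if $b$ exceeds its variance, and below if $b$ is smaller than its variance. So $L^2(Z)$ embeds in $L^2(g_b)$ for every $b<v$, and (i) follows from Lemma~\ref{lem:heat}.

The bound in (ii) follows from $\tau_s^2\,\Re(1/(t-\sigma_s^2))>1/2$. On $\{S=s\}$ we have $K_Fh=u(\mu_s+\tau_sW)$ with $u=h*g_{\sigma_s^2}$. For real $t\in D_s$, Fubini's theorem gives $E[L_{s,t}K_Fh]=\int u\,g_{t-\sigma_s^2}=\int h\,g_t$. Both sides are holomorphic in $D_s$, so they agree there. The case $h=1$ gives $E[L_{s,t}]=1$.

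For (iii), note that $u\in L^2(g_c)$ for $c<\tau_s^2$, and that $\cH u(t)=\cH h(t+\sigma_s^2)$ for small $t>0$. Lemma~\ref{lem:heat}(ii), with $b$ slightly larger than $\tau_s^2$, gives $\int u^2g_b\le C\varepsilon^2$. The density of $\mu_s+\tau_sW$ is at most $Cg_b$, which proves the claim.
\end{proof}

A score that ignores $S$ can therefore imitate $S$ if its transform is close to $(0,0)$ around $D_0$ and close to $(1,0)$ around $D_1$. This is impossible when the discs meet.

\subsection{The threshold}

\begin{theorem}[Threshold]\label{thm:threshold}
Under [A1] and [A2], $\kappa(0)=0$ if and only if $\sigma_1^2-\sigma_0^2\ge2\tau_0^2$. In that case $K_F$ has dense range in $L^2(W,S)$, and
\[
\sup_{\rho\in[0,\infty]}|d(\hat\varphi_{\alpha,\rho})-d(\varphi_\dagger)|\longrightarrow0\qquad\text{as }\alpha\to0\text{ and }\|U_n\|\to0 .
\]
Moreover, $\|r-K\varphi\|$ then has no minimizer in $L^2(Z)$ unless $\varphi_1=0$.
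\end{theorem}

\begin{proof}
Suppose that \eqref{eq:threshold} fails. Pick a real $t\in D_0\cap D_1$ and let $\psi=L_{1,t}-L_{0,t}$. By Lemma~\ref{lem:discs}(ii), $\psi$ is orthogonal to the range of $K_F$ and $\langle\psi,\bar S\rangle=1$. Hence $J_0(\bar S)\ge\|\psi\|^{-2}>0$.

Suppose now that \eqref{eq:threshold} holds, and let $\psi$ be orthogonal to the range of $K_F$. Put
\[
m_s(x)=p_s\,\psi\big((x-\mu_s)/\tau_s,\,s\big)\,g_{\tau_s^2}(x-\mu_s),
\]
so that $e^{(x-\mu_s)^2/(4\tau_s^2)}m_s\in L^2(\IR)$. Write $\widehat m(\xi)=\int m(x)e^{-ix\xi}dx$. Orthogonality to the images of $\cos\xi z$ and $\sin\xi z$ gives
\begin{equation}\label{eq:fourier}
\widehat m_0(\xi)e^{-\sigma_0^2\xi^2/2}+\widehat m_1(\xi)e^{-\sigma_1^2\xi^2/2}=0 .
\end{equation}
By Plancherel's theorem, $e^{(\sigma_1^2-\sigma_0^2)\xi^2/2}\,\widehat m_0\in L^2(\IR)$.

The Cowling--Price form of Hardy's uncertainty principle \cite{cp} states that $m=0$ whenever $e^{c_1x^2}m$ and $e^{c_2\xi^2}\widehat m$ are in $L^2(\IR)$ with $c_1,c_2>0$ and $c_1c_2\ge1/4$. We apply it to $m_0(\cdot+\mu_0)$, for which $c_1c_2=(\sigma_1^2-\sigma_0^2)/(8\tau_0^2)\ge1/4$. So $m_0=0$, then $m_1=0$ by \eqref{eq:fourier}, and $\psi=0$.

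The range is thus dense and $\kappa(0)=0$. The convergence follows from \eqref{eq:gen} and $J_\alpha(r)\le\|r\|^2$. Finally, a minimizer $h\in L^2(Z)$ would satisfy $Kh=r$, and so $h=\varphi_\dagger$.
\end{proof}

\begin{remark}
The phenomenon is not specific to normal errors. Let $W$ be bounded, and let the error $\sigma_sV$ have a characteristic function $\chi_s$ without real zeros. Then \eqref{eq:fourier} becomes $\widehat m_0\chi_0=-\widehat m_1\chi_1$ for two compactly supported measures. A nonzero measure of this kind satisfies $\int\big|\log|\widehat m|\big|\,(1+\xi^2)^{-1}d\xi<\infty$, see \cite{koosis}. Hence $\kappa(0)=0$ as soon as $\int\big|\log|\chi_0/\chi_1|\big|\,(1+\xi^2)^{-1}d\xi=\infty$. This covers logistic errors with any two different scales.
\end{remark}

\subsection{The removed share below the threshold}

Assume that $\mu_0=\mu_1$, so that $Z$ and $S$ are uncorrelated. If $v_0=v_1$ they are independent and $\kappa\equiv1$. Otherwise, let $Q$ be the monic quadratic polynomial such that $Q(v_s)=\tau_s^4$ for $s=0,1$.

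We use the following facts from \cite{morris}. On each maximal interval where $Q>0$ there is a natural exponential family of densities $\pi_t$ with mean $t$ and variance $2Q(t)$. Up to an affine map it is a negative binomial, gamma or generalized hyperbolic secant family, according as $Q$ has two, one or no real roots. The functions $(2Q(t))^j\,\partial_t^j\pi_t/\pi_t$ are polynomials of degree $j$. They are orthogonal under $\pi_t$, with squared norms $j!\,(2j-1)!!\,(2Q(t))^j$.

\begin{theorem}[Fictitious proxy]\label{thm:proxy}
Assume [A1] and [A2] with $\mu_0=\mu_1$ and $v_0\ne v_1$. Let $\Xi$ be a random variable with law $\pi_{v_s}$ given $S=s$. Then
\[
\kappa(0)=\frac{E[\Var(S\vert\Xi)]}{p_0p_1}.
\]
\end{theorem}

This is formula \eqref{eq:kP} with a different proxy. The projection predicts $S$ from $(Z-\mu_0)^2$, which has mean $v_s$ and variance $2v_s^2$ in group $s$. The fair IV estimator behaves as if it observed $\Xi$, which has the same mean and the smaller variance $2\tau_s^4$.

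\begin{proof}
We may take $\mu_0=\mu_1=0$. Polynomials are dense in $L^2(Z)$, and by \eqref{eq:hermite} their transforms are all the pairs of real polynomials. Apply \eqref{eq:parseval} to $u=h*g_{\sigma_s^2}-s$ with $b=\tau_s^2$. The choice $\cH_1h=0$ is optimal, and constants belong to the range of $K_F$. Therefore
\begin{equation}\label{eq:poly}
J_0(\bar S)=J_0(S)=\inf_f\ \sum_{s=0,1}p_s\sum_{j\ge0}\frac{(2\tau_s^4)^j}{j!\,(2j-1)!!}\,(f-s)^{(j)}(v_s)^2,
\end{equation}
where $f$ ranges over the real polynomials.

For a polynomial $q$, let $f_q(t)$ be its mean under $\pi_t$. From $2Q(t)\,\partial_t\pi_t(x)=(x-t)\pi_t(x)$ we get $f_{xq}=tf_q+2Qf_q'$. Hence $f_{x^k}$ is a polynomial of degree $k$ with leading coefficient $(2k-1)!!$, and it is the same polynomial on all intervals where $Q>0$. So $q\mapsto f_q$ is a linear bijection of the polynomials which fixes the constants. Expanding $q$ in the orthogonal polynomials of $\pi_t$ gives
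\[
\int q^2\,\pi_t=\sum_{j\ge0}\frac{(2Q(t))^j}{j!\,(2j-1)!!}\,f_q^{(j)}(t)^2 .
\]
Since $Q(v_s)=\tau_s^4$, the right side of \eqref{eq:poly} equals $\inf_qE[(q(\Xi)-S)^2]$. The variable $|\Xi|$ has a finite exponential moment, so polynomials are dense in $L^2(\Xi)$. The infimum is thus $E[\Var(S\vert\Xi)]$.
\end{proof}

\begin{corollary}\label{cor:critical}
In the setting of Theorem~\ref{thm:proxy}, suppose that the circles $\partial D_0$ and $\partial D_1$ cross at the point $v_0+\tau_0^2e^{i\theta_0}=v_1+\tau_1^2e^{i\theta_1}$, with $\theta_s\in(0,\pi)$. Then
\[
\kappa(0)=\int_\IR\frac{w_0w_1}{p_0w_0+p_1w_1}\,d\xi,\qquad w_s(\xi)=\frac{\sqrt{2\sin\theta_s}}{2\pi^{3/2}}\;e^{(2\theta_s-\pi)\xi}\,\big|\Gamma(\tfrac14+i\xi)\big|^2 .
\]
If $\delta=2\tau_0^2-(\sigma_1^2-\sigma_0^2)$ decreases to zero with $\tau_0,\tau_1,p_1$ fixed, then $\kappa(0)\asymp\delta^{1/4}$.
\end{corollary}

\begin{proof}
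If the crossing point is $x+iy$, then $Q(t)=(t-x)^2+y^2$. The $w_s$ are generalized hyperbolic secant densities, with mean $-\frac14\cot\theta_s$ and variance $1/(8\sin^2\theta_s)$. The image of this family under $\xi\mapsto x+4y\xi$ has variance function $2Q$, and the image of $w_s$ has mean $v_s$. This gives the formula.

For small $\delta$ we have $\tau_0^2\sin\theta_0=\tau_1^2\sin\theta_1$ and $\tau_0^2(1-\cos\theta_0)+\tau_1^2(1+\cos\theta_1)=\delta$. Hence $\theta_0\asymp\pi-\theta_1\asymp\sqrt\delta$. The integrand is of the order of $\min(w_0,w_1)$. This minimum is at most $C\delta^{1/4}e^{-|\xi|}$ on $\IR$, and at least $\delta^{1/4}/C$ on $[-1,1]$.
\end{proof}

\subsection{The rate above the threshold}

We now assume
\begin{itemize}
\item{\bf [A3]} $\sigma_1^2-\sigma_0^2>2\tau_0^2$.
\end{itemize}
The set $\Delta=\overline{D_0}\cup\overline{D_1}$ then consists of two disjoint discs, joined by the real segment $I=[\sigma_0^2+2\tau_0^2,\sigma_1^2]$. Let $G$ be either $\Omega$ or the half-plane $\IC_+=\{\Re t>0\}$. Closures and boundaries are taken in the Riemann sphere. Let $\omega_G$ be the continuous function on $\overline G$ which equals $0$ on $\Delta$, equals $1$ on $\partial G$, and is harmonic in $G\setminus\Delta$.

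\begin{definition}
The saddle value of $G$ is $\lambda_G=\max_I\omega_G\in(0,1)$. We write $\lambda=\lambda_\Omega$ and $\lambda_+=\lambda_{\IC_+}$.
\end{definition}

This number is easy to bound. Let $\Lambda=-\log|B|$, where $B$ is the product of two conformal maps of $G$ onto the unit disc, vanishing at $v_0$ and at $v_1$ respectively. Comparing $1-\omega_G$ with multiples of $\Lambda$ by the maximum principle gives
\begin{equation}\label{eq:blaschke}
\frac{\min_I\Lambda}{\max_{\partial\Delta}\Lambda}\ \le\ 1-\lambda_G\ \le\ \frac{\min_I\Lambda}{\min_{\partial\Delta}\Lambda}.
\end{equation}

\begin{theorem}[Rate at which the disparity returns]\label{thm:rate}
Under [A1] to [A3],
\[
\kappa(\alpha)=\alpha^{\lambda+o(1)}\qquad\text{as }\alpha\to0 .
\]
For each $\eta>0$ there is $C$ such that, for all structural functions and all $0<\alpha\le1$,
\begin{equation}\label{eq:rate}
\sup_{\rho\in[0,\infty]}|d(\hat\varphi_{\alpha,\rho})-d(\varphi_\dagger)|\le C(\|\varphi_0\|+\|\varphi_1\|)\,\alpha^{\lambda-\eta}+C\|U_n\| .
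\end{equation}
If $\varphi_1\equiv\gamma\ne0$ and $U_n=0$, then $\hat\varphi_{\alpha,\infty}$ removes the share $\alpha^{\lambda+o(1)}$, and $\|\hat\varphi_{\alpha,\infty}\|^2=\alpha^{\lambda-1+o(1)}$.
\end{theorem}

The proof rests on two lemmas, both valid under [A3]. The first is an instance of the interpolation method of \cite{walsh}, and the second is a two-constants argument. We prove them in the form that we need. Their statements are invariant under real M\"obius maps, so in both proofs $G$ is the unit disc and $D_0,D_1$ are centred on the real axis.

\begin{lemma}\label{lem:approx}
Let $0<\eta<\lambda_G$. There are a compact set $\Sigma\subset G$, open discs $D_s'\supset\overline{D_s}$, and an open disc $G'\supset\overline G$ of the Riemann sphere, with the following property. For every large integer $N$ and every real holomorphic $f$ on $G$ with $|f|\le1$ on $\Sigma$, there is a real holomorphic $f_N$ on $G'$ such that
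\[
\sup_{G'}|f_N|\le Ce^{N(1-\lambda_G+\eta)},\qquad \sup_{D_s'}|f_N-sf|\le Ce^{-N(\lambda_G-\eta)}\quad(s=0,1).
\]
\end{lemma}

\begin{proof}
The function $\omega_G$ is subharmonic in $G$. We first show that $\overline{D_0}$ and $\overline{D_1}$ lie in different components of the open set $O=\{\omega_G<\lambda_G\}$. Otherwise a path in $O$ joins their centres. By symmetry we may fold it into the closed upper half-plane. Together with its mirror image it forms a closed curve in $O$ that winds around a point of $I$ where $\omega_G=\lambda_G$. This contradicts the maximum principle. Let $\chi$ be the indicator of the component containing $\overline{D_1}$. Then $\chi f$ is holomorphic in $O$.

By the Riesz decomposition \cite{ransford}, $1-\omega_G$ is the Green potential of a finite positive measure $\nu$ on $\partial\Delta$. That is, $\omega_G-1$ agrees in $G$ with
\[
\phi(t)=\int\log\left|\frac{t-\zeta}{1-\bar\zeta t}\right|d\nu(\zeta),
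\]
and $\phi$ is continuous in a neighbourhood of $\overline G$. For each $N$ choose finitely many points $\zeta_{N,i}\in\partial\Delta$ such that $N^{-1}\sum_i\delta_{\zeta_{N,i}}\to\nu$ weakly. Let $B_N$ be the Blaschke product with these zeros. Then $N^{-1}\log|B_N|\to\phi$ locally uniformly away from $\Delta$ and from its reflection in the unit circle.

Choose discs $D_s'\supset\overline{D_s}$ and $G'\supset\overline G$, concentric with $D_s$ and $G$. Take them so close to these that $\omega_G<\eta/2$ on $\overline{D_s'}$, that $\phi<\eta/2$ on $\partial G'$, and that $\overline{G'}$ avoids the reflection of $\Delta$. Let $\Sigma$ be a cycle in $O$ which avoids the compact set $\{\omega_G\le\lambda_G-\eta/2\}$, has index one on this set, and has index zero outside $O$. For large $N$, uniform convergence and the maximum principle give
\[
|B_N|\le e^{N(\eta/2-1)}\text{ on }D_s',\qquad |B_N|\le e^{N\eta/2}\text{ on }\overline{G'},\qquad |B_N|\ge e^{N(\lambda_G-\eta/2-1)}\text{ on }\Sigma .
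\]
Define
\[
f_N(t)=\frac1{2\pi i}\int_\Sigma\chi(\zeta)f(\zeta)\left(1-\frac{B_N(t)}{B_N(\zeta)}\right)\frac{d\zeta}{\zeta-t}.
\]
The singularity at $t=\zeta$ is removable, so $f_N$ is holomorphic near $\overline{G'}$. Bounding the integrand for $t\in\partial G'$ gives the first estimate. For $t\in D_s'$, Cauchy's formula gives
\[
sf(t)-f_N(t)=\frac1{2\pi i}\int_\Sigma\chi(\zeta)f(\zeta)\,\frac{B_N(t)}{B_N(\zeta)}\,\frac{d\zeta}{\zeta-t},
\]
which yields the second. Finally, replacing $f_N(t)$ by $(f_N(t)+\overline{f_N(\bar t)})/2$ makes it real and preserves both estimates.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $\eta>0$. There are compact sets $T_s\subset D_s$ and $T\subset G$ with the following property. Let $f$ be holomorphic in $G$, let $c_0,c_1$ be constants, and let $0<\varepsilon\le M$. If $|f|\le M$ on $T$ and $|f-c_s|\le\varepsilon$ on $T_s$ for $s=0,1$, then
\[
|c_1-c_0|\le C\varepsilon\,(M/\varepsilon)^{\lambda_G+\eta}.
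\]
\end{lemma}

\begin{proof}
By Schwarz reflection, the restriction of $\omega_G$ to $G\setminus\Delta$ extends across $\partial D_0$ and $\partial D_1$ to a harmonic function $\tilde\omega$, which is negative just inside these circles. Choose slightly smaller concentric closed discs $T_s'\subset D_s$ and $T'\subset G$ such that $\tilde\omega\ge-\eta$ on $\partial T_s'$ and $\tilde\omega\ge1-\eta$ on $\partial T'$. Let $T_s\subset D_s$ and $T\subset G$ be closed discs containing them in their interiors.

Cauchy's estimates give $|f'|\le A\varepsilon$ on $T_s'$ and $|f'|\le AM$ on $T'$, for a constant $A$. The function
\[
\log\frac{|f'|}{A\varepsilon}-(\tilde\omega+\eta)\log\frac M\varepsilon
\]
is subharmonic between the three circles and nonpositive on them. It is therefore nonpositive between them. On the real segment joining $T_0'$ to $T_1'$ we have $\tilde\omega\le\lambda_G$, so $|f'|\le A\varepsilon(M/\varepsilon)^{\lambda_G+\eta}$ there. Integrating along this segment proves the lemma.
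\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
It is enough to consider small $\alpha$ and $\eta<\lambda$. \vskip .05in

\noindent$\bullet$ \textit{Upper bound.} By Lemma~\ref{lem:discs}(i), we may apply Lemma~\ref{lem:approx} with $G=\Omega$ to both components of $\cH\varphi_1$, after scaling by $C\|\varphi_1\|$. Take $b>v$ such that $\overline{D(b)}\subset G'$. By Lemma~\ref{lem:heat}(ii), the resulting pair is the transform of a function $h_N\in L^2(g_b)$. The density of $Z$ is at most $Cg_b$, so
\[
\|h_N\|\le C\|\varphi_1\|\,e^{N(1-\lambda+\eta)} .
\]
Lemma~\ref{lem:discs}(iii), applied to $h_N-s\varphi_1$ in each group, gives
\[
\|K_Fh_N-K(\varphi_1S)\|\le C\|\varphi_1\|\,e^{-N(\lambda-\eta)} .
\]
With the trial function $\varphi_0+h_N$ and $N=\lceil\frac12\log(1/\alpha)\rceil$ we obtain
\[
J_\alpha(r)\le C(\|\varphi_0\|+\|\varphi_1\|)^2\alpha^{\lambda-\eta}.
\]
The case $\varphi_\dagger=\bar S$ gives $\kappa(\alpha)\le C\alpha^{\lambda-\eta}$. Now \eqref{eq:rate} follows from \eqref{eq:gen}. \vskip .05in

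\noindent$\bullet$ \textit{Lower bound.} Let $h_\alpha$ attain $J(\alpha):=J_\alpha(\bar S)$. Then $\|K_Fh_\alpha-\bar S\|^2\le J(\alpha)$ and $\|h_\alpha\|^2\le J(\alpha)/\alpha$. By Lemma~\ref{lem:discs}(i) and (ii), the function $f=\cH_0h_\alpha$ satisfies the assumptions of Lemma~\ref{lem:stab} with
\[
c_s=s-p_1,\qquad \varepsilon=C\sqrt{J(\alpha)},\qquad M=\varepsilon/\sqrt\alpha .
\]
Hence $1\le CJ(\alpha)\,\alpha^{-\lambda-\eta}$. As $\eta$ is arbitrary, $\kappa(\alpha)=\alpha^{\lambda+o(1)}$. \vskip .05in

\noindent$\bullet$ \textit{Constant direct effect.} Since $\lambda<1$, we have $\sqrt{\alpha\kappa(\alpha)}=o(\kappa(\alpha))$. So \eqref{eq:const} gives the removed share. By linearity, $\|\hat\varphi_{\alpha,\infty}-\gamma h_\alpha\|\le\|\varphi_0+\gamma p_1\|$. It remains to bound $\|h_\alpha\|$ from below. Using $h_\alpha$ as a trial function at $\alpha'=\alpha^{1-\eta}$ gives $J(\alpha')\le J(\alpha)+\alpha'\|h_\alpha\|^2$. Since $J(\alpha)=o(J(\alpha'))$, we get $\|h_\alpha\|^2\ge\alpha^{(1-\eta)(\lambda-1)+o(1)}$. Letting $\eta\to0$ completes the proof.
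\end{proof}

\begin{remark}
Above the threshold, whatever reduction of disparity is observed comes from the regularization bias or from the noise. It disappears as the sample grows and $\alpha$ decreases, for any choice of $\rho$. Meanwhile the fully fair score pays for rebuilding the attribute with a norm that diverges.
\end{remark}

\section{Estimation of the direct effect}\label{sec:estimation}

An institution might prefer to estimate the direct effect and subtract it. A function of $Z$ that imitates $S$ is an obstacle to this as well. Fix a first stage satisfying [A2] and an integer $k\ge0$. Let $\mathcal P_k$ be the set of laws of $(Y,Z,W,S)$ with this first stage such that
\[
Y=\varphi_0(Z)+\gamma S+U,\qquad E[U\vert W,S]=0,\qquad E[U^2\vert W,S]\le2,
\]
where $|\gamma|\le1$ and $\max_{j\le k}\|\varphi_0^{(j)}\|_\infty\le1$. We observe $n$ independent copies of $(Y,Z,W,S)$.

\begin{theorem}[Minimax rate for the direct effect]\label{thm:minimax}
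If $\sigma_1^2-\sigma_0^2<2\tau_0^2$, there is an estimator such that $\hat\gamma-\gamma=O_{\mathbb P}(n^{-1/2})$ uniformly over $\mathcal P_k$.

If $\sigma_1^2-\sigma_0^2>2\tau_0^2$, let $a=(1-\lambda_+)/2\in(0,1/2)$. For every $\eta>0$ there is an estimator such that $\hat\gamma-\gamma=O_{\mathbb P}(n^{-a+\eta})$ uniformly over $\mathcal P_k$, and
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\ \inf_{\tilde\gamma}\ \sup_{\mathbb P\in\mathcal P_k}\mathbb P\big(|\tilde\gamma-\gamma|>n^{-a-\eta}\big)\ge\frac12 .
\end{equation}
The upper bounds hold with estimated first-stage parameters. The lower bound holds even if these parameters are known.
\end{theorem}

The exponent does not depend on $k$. It is determined by the four variances $\sigma_s^2$ and $\tau_s^2$.

\begin{proof}
$\bullet$ \textit{The estimator.} Estimate $(p_s,\mu_s,\tau_s,\sigma_s)$ by sample frequencies and within-group least squares. The error is $O_{\mathbb P}(n^{-1/2})$, and its law is the same throughout $\mathcal P_k$. Let $\hat L_{s,t}$ be the weight $L_{s,t}$ with these estimates plugged in, and put
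\[
\hat f_s(t)=\frac1n\sum_{i=1}^nY_i\,\hat L_{s,t}(W_i,S_i).
\]
By Lemma~\ref{lem:discs}(ii), $E[YL_{s,t}]=\cH_0\varphi_0(t)+\gamma s$ on $D_s$. We claim that, for $t$ in any compact subset of $D_s$ and uniformly over $\mathcal P_k$,
\begin{equation}\label{eq:pilot}
\sup_t|\hat f_s(t)-\cH_0\varphi_0(t)-\gamma s|=O_{\mathbb P}(n^{-1/2}).
\end{equation}
Indeed, $E[Y^2\vert W,S]$ is bounded. With the true parameters, the error is holomorphic in $t$ and has variance $O(1/n)$ uniformly on a circle of $D_s$ surrounding the compact set. Cauchy's formula then gives the bound. In a neighbourhood of the true parameters, the gradient of $L_{s,t}$ with respect to them is also bounded by $Ce^{cW^2}$ with $c<1/4$. Plugging in the estimates thus adds at most $O_{\mathbb P}(n^{-1/2})\,n^{-1}\sum_i|Y_i|e^{cW_i^2}=O_{\mathbb P}(n^{-1/2})$. This proves \eqref{eq:pilot}.

Fix a tuning constant $\varsigma\in(0,1)$ and let $\hat T_s=\{|t-\hat v_s|\le\varsigma\hat\tau_s^2\}$. Let $(\hat\varphi_0,\hat\gamma)$ minimize, up to $1/n$,
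\[
\max_{s=0,1}\ \sup_{t\in\hat T_s}|\hat f_s(t)-\cH_0h(t)-\gamma's|\qquad\text{over }\|h\|_\infty\le1,\ |\gamma'|\le1 .
\]
The choice can be made measurably, from a countable family of pairs that is dense for locally uniform convergence of the transforms. Put $f=\cH_0(\varphi_0-\hat\varphi_0)$. With probability tending to one, $\hat T_s$ lies in a fixed compact subset of $D_s$. So \eqref{eq:pilot} gives
\[
\sup_{\hat T_s}|f-(\hat\gamma-\gamma)s|=O_{\mathbb P}(n^{-1/2}),\qquad s=0,1 .
\]
If $\varsigma$ is close enough to one, $\hat T_s$ also contains any prescribed compact subset of $D_s$ with probability tending to one.

Below the threshold, evaluating at a point of $D_0\cap D_1$ gives $\hat\gamma-\gamma=O_{\mathbb P}(n^{-1/2})$. Above it, note that $f$ is holomorphic in $\IC_+$ and that $|f(t)|\le2\int|g_t|=2(|t|/\Re t)^{1/2}$. Lemma~\ref{lem:stab}, with $G=\IC_+$ and a constant $M$, gives $\hat\gamma-\gamma=O_{\mathbb P}(n^{-(1-\lambda_+-\eta)/2})$. \vskip .05in

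\noindent$\bullet$ \textit{A smooth bounded imitation of $S$.} We may assume $\eta<\lambda_+$. Apply Lemma~\ref{lem:approx} with $G=\IC_+$ and $f=1$. The complement of $G'$ is a compact disc in the open left half-plane. Surround it by a positively oriented circle $\mathcal C$ contained in $\{\Re\zeta\le-c\}$ for some $c>0$. Since $f_N$ is holomorphic at infinity, Cauchy's formula gives, for $t>0$,
\[
f_N(t)-f_N(\infty)=\frac1{2\pi i}\int_{\mathcal C}\frac{f_N(\zeta)}{t-\zeta}\,d\zeta=\int_0^\infty e^{-ty}A_N(y)\,dy,\qquad A_N(y)=\frac1{2\pi i}\int_{\mathcal C}f_N(\zeta)e^{\zeta y}\,d\zeta .
\]
Here $|A_N(y)|\le Ce^{-cy}\sup_{G'}|f_N|$. The transform of $z\mapsto\cos(z\sqrt{2y})$ is $(e^{-ty},0)$. Hence the function
\[
h_N(z)=f_N(\infty)+\Re\int_0^\infty\cos(z\sqrt{2y})\,A_N(y)\,dy
\]
satisfies $\cH h_N=(f_N,0)$. Take $N=\lceil\frac12\log n\rceil$. Differentiation under the integral and Lemma~\ref{lem:discs}(iii) give
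\begin{equation}\label{eq:imitation}
\max_{j\le k}\|h_N^{(j)}\|_\infty\le Cn^{a+\eta/2},\qquad \|S-K_Fh_N\|^2\le Cn^{-\lambda_++\eta}.
\end{equation}

\noindent$\bullet$ \textit{Lower bound.} We use two hypotheses with normal reduced-form errors, a device taken from \cite{chenreiss}. Let $\xi$ be standard normal and independent of $(Z,W,S)$. Under $\mathbb P_0$ let $Y=\xi$, so that $\gamma=0$. Under $\mathbb P_1$ let
\[
Y=\gamma_n(S-K_Fh_N)+\xi,\qquad \gamma_n=3n^{-a-\eta}.
\]
This is the model with $\gamma=\gamma_n$, $\varphi_0=-\gamma_nh_N$ and $U=\xi+\gamma_n(h_N(Z)-K_Fh_N)$. By \eqref{eq:imitation}, $\mathbb P_1\in\mathcal P_k$ for large $n$. The Kullback--Leibler divergence between the laws of the two samples is
\[
\frac n2\,\gamma_n^2\,\|S-K_Fh_N\|^2\le Cn^{1-2a-\lambda_+-\eta}=Cn^{-\eta}.
\]
Their total variation distance thus tends to zero. No value of $\tilde\gamma$ is within $n^{-a-\eta}$ of both $0$ and $\gamma_n$, which proves \eqref{eq:lower}.
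\end{proof}

\begin{remark}
By \eqref{eq:kP}, $d(P\varphi_\dagger)=d(\varphi_\dagger)-\gamma\kappa_P$. The first term is the difference between the group means of $Y$, which is estimated at the rate $n^{-1/2}$. So the lower bound also applies to the disparity of the fair projection, whatever the method used to estimate it.
\end{remark}

The threshold is positive only because of the tails of the normal instrument, as the next result shows.

\begin{corollary}[Bounded instruments]\label{cor:bounded}
In [A2], let $W$ have a bounded density with compact support instead of being normal, and let $\sigma_0\neq\sigma_1$. Then $\kappa(\alpha)=\alpha^{1+o(1)}$, and \eqref{eq:lower} holds with $a=0$ for every $\eta>0$ and every $k$.
\end{corollary}

In this model $\gamma$ is still identified, by completeness of the normal location family. Yet it cannot be estimated at any polynomial rate.

\begin{proof}
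Compare with the Gaussian design that has the same $p_s$ and $\sigma_s$, zero means, and $\tau_0=\tau_1=\tau$. It satisfies [A3] for small $\tau$. As $\tau\to0$, the numerator in \eqref{eq:blaschke} stays bounded, while $|B|=O(\tau^2)$ on $\partial\Delta$. So the saddle values $\lambda$ and $\lambda_+$ of this design tend to one.

For each $\tau$, the density of the index $\mu_s+\tau_sW$ in the bounded design is at most a constant times $g_{\tau^2}$. Both $\|h\|^2$ and $\|S-K_Fh\|^2$ are sums of integrals of fixed nonnegative functions against the laws of the index. They are therefore at most a constant times their values in the Gaussian design, and the same holds with $\bar S$ in place of $S$. The upper bound on $\kappa(\alpha)$ and the bounds \eqref{eq:imitation} thus carry over, and so does the two-point argument. Let $\tau\to0$ and recall that $\kappa(\alpha)\ge\alpha/(1+\alpha)$.
\end{proof}

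\section{An illustration}

Take two groups of equal size with $\mu_0=\mu_1=0$, $\tau_0^2=\tau_1^2=0.01$ and $v_0=1$. The threshold is reached at $v_1=1.02$. By the Cauchy--Schwarz inequality,
\[
\kappa_P=\int\frac{g_{v_0}g_{v_1}}{p_0g_{v_0}+p_1g_{v_1}}\ \ge\ \left(\int\sqrt{g_{v_0}g_{v_1}}\right)^2=\frac{2\sqrt{v_0v_1}}{v_0+v_1}.
\]
At $v_1=1.02$ the projection thus removes more than $99.99$ percent of the direct effect. The fully fair IV estimator removes none of it in the limit.

Now let $v_1=1.5$, for which the projection still removes more than $97$ percent. The following table collects the terms of \eqref{eq:blaschke}, with $\zeta=(t-1.5)/1.5$. The bounds on $\partial\Delta$ come from the triangle inequality.
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{ccccc}
\hline
$G$ & $B$ & $\min_I\Lambda$ & $\Lambda$ on $\partial\Delta$ & Exponent\\
\hline
$\Omega$ & $\dfrac{\zeta(\zeta+1/3)}{1+\zeta/3}$ & $2\log(3+\sqrt8)$ & $[5.96,\,6.13]$ & $0.40<\lambda<0.43$\\
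$\IC_+$ & $\dfrac{(t-1)(t-1.5)}{(t+1)(t+1.5)}$ & $2\log(5+2\sqrt6)$ & $[6.87,\,7.35]$ & $0.31<a<0.34$\\[2mm]
\hline
\end{tabular}
\end{center}
The removed share decays roughly like $\alpha^{0.4}$. The coefficient of the exogenous dummy $S$ can be estimated at a rate close to $n^{-1/3}$, and not faster.

\section{Conclusions}

Projecting the structural function onto the fair scores and solving the structural equation among them can have opposite effects on disparity. The first removes the part of the direct effect that cannot be predicted from $Z$. The second uses the sensitive attribute as an instrument, and beyond an explicit level of heteroskedasticity it removes nothing. For irrelevance in prediction this is an argument for the projection. Its cost is that, beyond the same level, the amount to be removed can only be learned at a slower rate than $n^{-1/2}$.

Our results have several limits. The rates are determined up to a subpolynomial factor, and we give none at the threshold itself. The analysis of the estimator \eqref{eq:est} takes the operator as known. Disparity is measured by group means, and since the norm of the fair score diverges, the disparity of decisions obtained by thresholding it is a separate question. Finally, with several endogenous regressors the discs would be replaced by domains of complex symmetric matrices, and we do not know the exact threshold in that case.

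\end{document}
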